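\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\wt}{\widetilde{\boldsymbol{w}}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\cF}{\boldsymbol{\mathcal F}}
\newcommand{\cE}{\mathcal E}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{Exact Performance Limits of Stochastic Sub-Gradient Learning with Constant Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ying and Sayed showed that, for strongly convex risks with affine-Lipschitz sub-gradients, the stochastic sub-gradient method with constant step-size $\mu$ reaches an $O(\mu)$ excess risk at a linear rate. Their theorem specifies a range of step-sizes, a rate, and a steady-state level. We sharpen all three under the same assumptions, with matching lower bounds. We find the necessary and sufficient condition on the step-size, and the optimal rate throughout the resulting range. The worst-case level in dimension $M$ is shown to be $\frac{\mu}{2}\big(\sigma^2+\frac{M}{2(M+1)}d^2\big)+O(\mu^2)$, where $\sigma^2$ bounds the noise variance at the minimizer and $d>0$ bounds the jumps of the sub-gradient. When the noise dominates the jumps, we determine the level exactly, with no remainder, in a range that contains the lower half of the stable step-sizes. The analysis rests on a functional form of Jung's enclosing-ball theorem and on a Lyapunov function centered away from the minimizer.
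\end{abstract}

\begin{IEEEkeywords}
Sub-gradient, affine-Lipschitz, constant step-size, mean-square stability, worst-case excess risk, Jung's theorem.
\end{IEEEkeywords}

\section{Introduction}
Support-vector machines (SVM) and the LASSO lead to risks that have kinks and also grow quadratically, so that they are neither smooth nor Lipschitz. Ying and Sayed \cite{YS} treated such problems by allowing sub-gradients at two points to differ by $c$ times the distance between the points plus a constant $d$. For an $\eta$-strongly convex risk $J$ and gradient noise of variance at most $\beta^2\|w-w^\star\|^2+\sigma^2$, their Theorem~1 states that, if
\begin{equation}\label{ys1}
\mu<\frac{\eta}{2c^2+\beta^2},
\end{equation}
then the best iterate satisfies, for some constant $\xi$,
\begin{equation}\label{ys2}
\Ex J(\w_i^{\rm best})-J(w^\star)\le \xi\alpha^i\,\Ex\|\w_0-w^\star\|^2+\frac{\mu}{2}(\sigma^2+2d^2),\qquad
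\alpha=1-\mu\eta+\mu^2(2c^2+\beta^2).
\end{equation}

\subsection{The Significance of Exact Limits}
A constant step-size is chosen by weighing the speed of adaptation against the error that remains in steady state. An upper bound alone does not tell how much of this trade-off belongs to the algorithm and how much to the proof. For instance, (\ref{ys1}) is stricter, by a factor of the order of $c/\eta$, than the condition $\mu<2/c$ for gradient descent on smooth costs \cite{Polyak}. Likewise, it is noted in \cite{YS} that the noise term in (\ref{ys2}) is twice the value $\mu\sigma^2/4$ known for twice-differentiable risks. We shall see that the first gap can be closed completely and that the second is a true cost of non-smoothness.

\subsection{Contributions and Relation to Prior Literature}
Our first contribution is the exact range and the exact rate. A bound of the form (\ref{ys2}) holds over the whole class if, and only if, $\mu<\mu_{\max}$, and the best rate is then $\alpha_\star$, where
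\begin{equation}\label{star}
\mu_{\max}=\min\left\{\frac{2\eta}{\eta^2+\beta^2},\ \frac{2c}{c^2+\beta^2}\right\},\qquad
\alpha_\star=\max\{(1-\mu\eta)^2,(1-\mu c)^2\}+\mu^2\beta^2 .
\end{equation}
Neither quantity depends on $d$.

The second and main contribution concerns the steady-state level. It is governed by Jung's radius \cite{Jung},
\begin{equation}\label{G}
G=G_M=d\sqrt{\frac{M}{2(M+1)}},
\end{equation}
which is the smallest radius that suffices to enclose every subset of $\real^M$ of diameter $d$ in a ball. For all $d>0$ and $\sigma\ge0$, the worst-case level is $\frac\mu2(\sigma^2+G^2)+O(\mu^2)$. When $\sigma$ is somewhat larger than $G$, Theorem~\ref{t2} gives its exact value as a function of $\mu,\eta,c,d,\beta,\sigma$ and $M$, along with a problem that attains it.

Third, the exponentially smoothed iterate of \cite{YS} achieves the same leading term. No linear combination of the iterates can do better, apart from replacing $G_M$ by $G_{M-1}$.

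Smooth-plus-Lipschitz and other non-Lipschitz models are analyzed in \cite{Lan,Grimmer,GL,LZ}, and the noise condition, which goes back to Blum and Gladyshev, is reviewed in \cite{AMW}. These works already provide the right orders of magnitude. In particular, for bounded variance, step-sizes up to a fraction of $1/c$ are known to give a level of order $\mu(\sigma^2+d^2)$. What we add is the exact threshold, rate and level, which to our knowledge were not known for this class.

The closest sharp results concern other models. For smooth losses, Cortild \emph{et al.} \cite{CKPG} obtain the rate of gradient descent for all non-critical step-sizes below $2/c$, and Rubbens \emph{et al.} \cite{RCH} compute finite-horizon worst cases by semidefinite programming. Exact finite-horizon bounds for stochastic gradient steps on a smooth convex function are given by Grimmer and Shen \cite{GS} and, with a proximal term, by Condat and Richt\'arik \cite{CR}. For deterministic methods, Zoll and Grimmer \cite{ZG} develop cocoercivity and interpolation inequalities for inexactly smooth functions, including those with bounded sub-gradient differences. The risk of the last iterate is a separate question, in which logarithmic factors arise \cite{ZaG,LZ,BCCP}, and we do not address it.

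\emph{Notation}: Random quantities are in boldface, $(\cdot)\tran$ is the transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\wt_i=w^\star-\w_i$.

\section{Problem Formulation}
Let $J:\real^M\to\real$ be convex with minimizer $w^\star$, and fix a measurable selection $g(w)\in\partial J(w)$. Starting from $\w_0$ with $\Ex\|\w_0\|^2<\infty$, the algorithm runs
\begin{equation}\label{alg}
\w_i=\w_{i-1}-\mu\big(g(\w_{i-1})+\s_i\big),\qquad i\ge1,
\end{equation}
where $\mu>0$ and $\s_i$ is the gradient noise. As in \cite{YS}, the best iterate is the one with the smallest mean risk:
\[
\Ex J(\w_i^{\rm best})=\min_{0\le j\le i}\Ex J(\w_j).
\]
We shall bound the mean excess risk over a window of length $N\ge1$,
\[
\mathcal R_{k,N}=\frac1N\sum_{j=k}^{k+N-1}\Ex J(\w_j)-J(w^\star).
\]
This quantity dominates the mean excess risk of $\w^{\rm best}_{k+N-1}$ and, by convexity, that of the computable average of $\w_k,\ldots,\w_{k+N-1}$.

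\section{Modeling Conditions}
We use the three assumptions of \cite{YS}. Let $\cF_{i-1}$ be generated by $\w_0,\ldots,\w_{i-1}$.

\begin{assumption}[\sc Gradient noise]\label{a1}
$\Ex[\s_i|\cF_{i-1}]=0$ and $\Ex[\|\s_i\|^2|\cF_{i-1}]\le\beta^2\|\wt_{i-1}\|^2+\sigma^2$.
\end{assumption}
\begin{assumption}[\sc Strong convexity]\label{a2}
$J(w)-\frac\eta2\|w\|^2$ is convex, with $\eta>0$.
\end{assumption}
\begin{assumption}[\sc Affine-Lipschitz sub-gradient]\label{a3}
$\|g(w_1)-g'\|\le c\|w_1-w_2\|+d$ for all $w_1,w_2$ and all $g'\in\partial J(w_2)$.
\end{assumption}

These conditions give $\eta\|w-w^\star\|\le\|g(w)\|\le c\|w-w^\star\|+d$. Hence $c\ge\eta$, and all iterates have finite second moments. We abbreviate
\[
\ell=c-\eta,\qquad \lambda=1-\mu\eta,\qquad \nu=1-\mu^2\beta^2 .
\]
For given $(\eta,c,d,\beta,\sigma,M)$, we call a risk, selection, noise process and initial condition \emph{admissible} if they satisfy Assumptions \ref{a1}--\ref{a3}. The worst-case steady-state level is
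\[
\cE(\mu)=\sup_{\rm admissible}\ \lim_{i\to\infty}\big[\Ex J(\w_i^{\rm best})-J(w^\star)\big].
\]
No number smaller than $\cE(\mu)$ can replace the last term of the bound in (\ref{ys2}).

\section{Performance Analysis}
\subsection{Two Useful Bounds}
In the lemmas and in the proofs of upper bounds, we translate the problem so that $w^\star=0$ and $J(w^\star)=0$. Put
\[
\phi(w)=J(w)-\frac\eta2\|w\|^2,\qquad p(w)=g(w)-\eta w\in\partial\phi(w).
\]
Then $\phi$ is convex and $\phi\ge\phi(0)=0$. By Assumption~\ref{a3}, for all $p'\in\partial\phi(w_2)$,
\begin{equation}\label{one}
(p(w_1)-p')\tran(w_1-w_2)\le\ell\|w_1-w_2\|^2+d\|w_1-w_2\|.
\end{equation}
Since $\phi(w+u)-\phi(w)=\int_0^1p(w+tu)\tran u\,dt$, it follows that
\begin{equation}\label{desc}
\phi(w+u)\le\phi(w)+u\tran p'+\frac\ell2\|u\|^2+d\|u\|,\qquad p'\in\partial\phi(w).
\end{equation}
Moreover, writing $w=\w_{i-1}$ and $y=w-\mu g(w)=\lambda w-\mu p(w)$, Assumption~\ref{a1} gives, for every fixed $z$,
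\begin{equation}\label{step}
\Ex[\|\w_i-z\|^2\,|\,\cF_{i-1}]\le\|y-z\|^2+\mu^2\beta^2\|w\|^2+\mu^2\sigma^2 .
\end{equation}

The first lemma splits a sub-gradient into a part that obeys the sector condition of smooth risks and a bounded part with a favorable sign. It adapts the usual proof of cocoercivity \cite{Nesterov}; see also \cite{ZG}.

\begin{lemma}[\sc Splitting]\label{l1}
For every $w$, we can write $g(w)=g_0+e$, measurably in $w$, with
\begin{equation}\label{split}
(g_0-\eta w)\tran(g_0-cw)\le0,\qquad \|e\|\le2d,\qquad e\tran w\ge0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $p=p(w)$, so that $p\tran w\ge\phi(w)\ge0$. If $\|p\|\le d$, take $g_0=\eta w$ and $e=p$. Suppose that $\|p\|>d$. Applying (\ref{desc}) at $w$ and at $0$ gives
\begin{align*}
0\le\phi(w-u)&\le\phi(w)-p\tran u+\tfrac\ell2\|u\|^2+d\|u\|,\\
\phi(w)+p\tran(u-w)\le\phi(u)&\le\tfrac\ell2\|u\|^2+d\|u\|.
\end{align*}
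Adding, we get $p\tran w\ge2p\tran u-\ell\|u\|^2-2d\|u\|$ for all $u$. This forces $\ell>0$. Maximizing over $u$ yields $\ell\,p\tran w\ge k\|p\|^2$ with $k=(1-d/\|p\|)^2\le1$. Take $g_0=\eta w+kp$ and $e=(1-k)p$. The first expression in (\ref{split}) equals $k(k\|p\|^2-\ell p\tran w)\le0$, while $\|e\|=2d-d^2/\|p\|$ and $e\tran w\ge0$.
\end{IEEEproof}

The second lemma is a version of Jung's theorem for functions. The reduction to $M+1$ points through Helly's theorem is borrowed from the classical proof for sets \cite{DGK}.

\begin{lemma}[\sc Functional Jung inequality]\label{l2}
Let $\tau>0$ satisfy $\ell\tau<1$, and put $\Gamma=\frac{\tau G^2}{2(1-\ell\tau)}$. There exists $q\in\real^M$ with $\tau\|q\|^2\le2\Gamma$ such that, for all $w$,
\begin{equation}\label{jung}
J(w)\le\frac\eta2\|w\|^2+p(w)\tran w-\frac\tau2\|p(w)-q\|^2+\Gamma .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Consider points $u_0,\ldots,u_M$ and probabilities $\pi_k$ with $\sum_k\pi_ku_k=0$, and let $s^2=\sum_k\pi_k\|u_k\|^2$. Then $\sum_{k,l}\pi_k\pi_l\|u_k-u_l\|^2=2s^2$ and $\sum_{k\ne l}\pi_k\pi_l\le M/(M+1)$. By (\ref{one}) and the Cauchy--Schwarz inequality,
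\begin{align}
\sum_k\pi_k\phi(u_k)&=\int_0^1\frac12\sum_{k,l}\pi_k\pi_l\big(p(tu_k)-p(tu_l)\big)\tran(u_k-u_l)\,dt\nonumber\\
&\le\frac\ell2s^2+\frac d2\sum_{k\ne l}\pi_k\pi_l\|u_k-u_l\|\ \le\ \frac\ell2s^2+Gs.\label{gap}
\end{align}
The last expression is at most $s^2/(2\tau)+\Gamma$. Thus $f(u)=\phi(u)-\|u\|^2/(2\tau)-\Gamma$ satisfies $\sum_k\pi_kf(u_k)\le0$.

By Farkas' lemma, any $M+1$ of the closed convex sets $C_u=\{q:q\tran u\ge f(u)\}$ therefore have a common point. By Helly's theorem, so does every finite subfamily. The sets indexed by the signed coordinate vectors have a compact intersection, so some $q$ lies in all $C_u$. That is,
\[
\phi(u)\le q\tran u+\frac{\|u\|^2}{2\tau}+\Gamma\qquad\text{for all }u.
\]
For $p\in\partial\phi(w)$, insert $u=\tau(p-q)$ into $\phi(w)\le\phi(u)+p\tran(w-u)$ to obtain $\phi(w)\le p\tran w-\frac\tau2\|p-q\|^2+\Gamma$. This proves (\ref{jung}), and the choice $w=p=0$ gives the bound on $q$.
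\end{IEEEproof}

\subsection{Stability and Convergence}
\begin{theorem}[\sc Exact range and rate]\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold.

(a) Suppose that $\mu<\mu_{\max}$. Put $\epsilon=1-\mu/\mu_{\max}$ and $B=\mu\big(\sigma^2/\epsilon+8d^2/\epsilon^2\big)$. Then $\alpha_\star\le1-2\epsilon\mu\eta$ and, for all $i,k\ge0$ and $N\ge1$,
\begin{align}
\Ex\|\wt_i\|^2&\le2\alpha_\star^i\,\Ex\|\wt_0\|^2+9B/\eta,\label{msd}\\
\mathcal R_{k,N}&\le B+\frac{\Ex\|\wt_k\|^2}{\epsilon\mu N}.\label{win1}
\end{align}

(b) If $\mu\ge\mu_{\max}$, then $\cE(\mu)=\infty$. If $\mu<\mu_{\max}$ and $0\le\alpha<\alpha_\star$, there are no finite constants $\xi,\Phi$ for which $\Ex J(\w_i^{\rm best})-J(w^\star)\le\xi\alpha^i\Ex\|\wt_0\|^2+\Phi$ holds for all $i$ and all admissible problems.

(c) If $\beta=0$, then $B/132\le\cE(\mu)\le B$ for every $\mu<\mu_{\max}$.
\end{theorem}
\begin{IEEEproof}
(a) For $x\in\{\eta,c\}$ we have $\mu(x^2+\beta^2)\le2(1-\epsilon)x$, which gives the bound on $\alpha_\star$. The first condition in (\ref{split}) places $g_0$ in the ball having the segment $[\eta w,cw]$ as a diameter. Hence, for some $t\in[0,1]$,
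\[
g_0\tran w=(t\eta+(1-t)c)\|w\|^2,\qquad
\|g_0\|^2\le(c+\eta)g_0\tran w-c\eta\|w\|^2=(t\eta^2+(1-t)c^2)\|w\|^2 .
\]
Together with $e\tran w\ge0$, this implies
\begin{align}
\|w-\mu g_0\|^2+\mu^2\beta^2\|w\|^2&\le\alpha_\star\|w\|^2,\label{s1}\\
\mu\big(\|g_0\|^2+\beta^2\|w\|^2\big)&\le2(1-\epsilon)\,g(w)\tran w.\label{s2}
\end{align}
Introduce the scalars
\[
a_i=(\Ex\|\w_i\|^2)^{1/2},\quad X_i=\epsilon\mu\,\Ex g(\w_i)\tran\w_i\ge0,\quad D_0=8\mu^2d^2/\epsilon,\quad D=D_0+\mu^2\sigma^2=\epsilon\mu B .
\]
With $g_0$ and $e$ evaluated at $\w_i$, relation (\ref{s2}) gives
\begin{equation}\label{cross}
2\mu^2\,\Ex|e\tran g_0|\le2\sqrt{(1-\epsilon)D_0X_i}\le X_i+(1-\epsilon)D_0 .
\end{equation}
We now use (\ref{step}) with $z=0$ and the two relations
\begin{align*}
\|y\|^2&=\|w\|^2-2\mu g(w)\tran w+\mu^2\|g_0\|^2+2\mu^2e\tran g_0+\mu^2\|e\|^2,\\
\|y\|^2&\le\|w-\mu g_0\|^2+2\mu^2e\tran g_0+\mu^2\|e\|^2 .
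\end{align*}
In view of (\ref{s1})--(\ref{cross}) and $\mu^2\|e\|^2\le\epsilon D_0$, they yield
\begin{equation}\label{two}
a_{i+1}^2\le a_i^2-X_i+D,\qquad a_{i+1}^2\le\alpha_\star a_i^2+2\sqrt{DX_i}+D .
\end{equation}
Since $J(w)\le g(w)\tran w$, summing the first inequality proves (\ref{win1}).

For (\ref{msd}), put $R=\sqrt{D/(1-\alpha_\star)}$, $u_i=\sqrt{a_i^2+R^2}$ and $Y_i=a_i^2-a_{i+1}^2+D\ge X_i$. The second inequality in (\ref{two}) gives $(1-\alpha_\star)u_i^2\le(\sqrt{Y_i}+\sqrt D)^2$. Since $u_i\ge R$, we obtain $Y_i\ge(1-\alpha_\star)(u_i-R)^2$, that is,
\[
u_{i+1}^2\le\alpha_\star u_i^2+2(1-\alpha_\star)Ru_i .
\]
If $\alpha_\star\ge1/4$, then $1+\sqrt{\alpha_\star}\le3\sqrt{\alpha_\star}$, and so $u_{i+1}\le\sqrt{\alpha_\star}\,u_i+3(1-\sqrt{\alpha_\star})R$. Iterating and using $u_0\le a_0+R$ gives
\begin{equation}\label{rms}
a_i\le\alpha_\star^{i/2}a_0+3R .
\end{equation}
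If $\alpha_\star<1/4$, then (\ref{step}), (\ref{s1}) and the triangle inequality give $a_{i+1}\le\sqrt{\alpha_\star}\,a_i+\mu\sqrt{4d^2+\sigma^2}\le\sqrt{\alpha_\star}\,a_i+R$, and (\ref{rms}) follows again. Squaring and using $R^2\le B/(2\eta)$ proves (\ref{msd}).

(b) Let $x\in\{\eta,c\}$ attain the maximum in (\ref{star}). Take $J(w)=\frac x2\|w\|^2$ and $\s_i=\pm(\beta^2\|\w_{i-1}\|^2+\sigma^2)^{1/2}v$, with $v$ a unit vector and independent fair signs. Then $a_{i+1}^2=\alpha_\star a_i^2+\mu^2\sigma^2$, so that
\[
\Ex J(\w_i^{\rm best})\ge\frac x2\min\{1,\alpha_\star^i\}\,a_0^2 .
\]
Moreover, $\alpha_\star\ge1$ exactly when $\mu\ge\mu_{\max}$. Both claims follow by letting $a_0\to\infty$ and, for the second one, then letting $i\to\infty$.

(c) The upper bound follows from (\ref{win1}). Here $\epsilon=1-\mu c/2$. The preceding example with $x=c$, started from $a_0^2=\mu\sigma^2/(2c\epsilon)$, has constant mean risk $\mu\sigma^2/(4\epsilon)$. For $J(w)=\frac c2\|w\|^2+\frac d2|v\tran w|$ without noise, the points $\pm\frac{\mu d}{4\epsilon}v$ form a cycle of (\ref{alg}) with risk $\mu d^2(1+\epsilon)/(16\epsilon^2)$. Hence $B\le4\cE(\mu)+128\cE(\mu)$.
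\end{IEEEproof}

\subsection{The Exact Steady-State Level}
We now consider step-sizes that satisfy
\begin{equation}\label{C}
\mu c<1,\qquad \mu(\eta^2+\beta^2)<\eta .
\end{equation}
This range lies within $\mu<\mu_{\max}$, and it contains both $\mu<\mu_{\max}/2$ and (\ref{ys1}). The second condition reads $\mu^2\beta^2<\lambda(1-\lambda)$, so that $\nu>\lambda$ and $\nu>3/4$. For $0\le\theta<\lambda$, define
\[
\omega_\theta=\frac{1-\theta}{\nu-\lambda\theta},\qquad \tau_\theta=\mu\,\frac{1-\theta\omega_\theta}{\lambda-\theta}.
\]
Let $\Theta=\{\theta\in[0,\lambda):\ell\tau_\theta<1\}$, and set
\begin{equation}\label{F}
F=\inf_{\theta\in\Theta}F_\theta,\qquad F_\theta=\frac{\mu\,\omega_\theta\,\sigma^2}{2}+\frac{\tau_\theta\,G^2}{2(1-\ell\tau_\theta)} .
\end{equation}
Since $0\in\Theta$, we have in particular
\begin{equation}\label{F0}
F\le F_0=\frac\mu2\left(\frac{\sigma^2}{1-\mu^2\beta^2}+\frac{G^2}{1-\mu c}\right).
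\end{equation}

\begin{theorem}[\sc Exact level]\label{t2}
Under Assumptions \ref{a1}--\ref{a3} and (\ref{C}), for all $k\ge0$ and $N\ge1$,
\begin{equation}\label{win2}
\mathcal R_{k,N}\le F+\frac{2\,\Ex\|\wt_k\|^2+4F/\eta}{\mu N}.
\end{equation}
Hence $\cE(\mu)\le F$. If, in addition,
\begin{equation}\label{N}
(1-\mu c)\,\sigma\ge G\sqrt{1-\mu^2\beta^2},
\end{equation}
then $\cE(\mu)=F$, and there is an admissible problem with $J(\w_i)-J(w^\star)=F$ almost surely for every $i$.
\end{theorem}

Condition (\ref{N}) holds, for example, when $\sigma\ge d$ and $\mu c\le1/4$.

\begin{IEEEproof}
\emph{Upper bound.} Fix $\theta\in\Theta$ and drop it from the subscripts of $\omega$ and $\tau$. The function $\omega_\theta$ decreases on $[0,\lambda]$ from $1/\nu$ to $(1-\lambda)/(\nu-\lambda^2)\ge1/(1+\lambda)$. Therefore
\begin{equation}\label{om}
\tfrac12\le\omega\le\tfrac43,\qquad\lambda\omega<1,\qquad\omega\mu^2\beta^2\le1-\lambda .
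\end{equation}
Let $\chi=(1-\lambda\omega)/(\lambda-\theta)>0$. The definitions give
\[
\omega+\chi=\tau/\mu,\qquad \omega\lambda+\chi(\lambda-\theta)=1,\qquad \omega(\nu-\lambda^2)-\chi(\lambda-\theta)^2=\mu\eta .
\]
Comparing the coefficients of $\|p\|^2$, $p\tran w$ and $\|w\|^2$, we find for $y=\lambda w-\mu p$ that
\begin{equation}\label{id}
2\mu\left(\frac\eta2\|w\|^2+p\tran w-\frac\tau2\|p\|^2\right)=\omega\big(\nu\|w\|^2-\|y\|^2\big)-\chi\|\theta w-y\|^2 .
\end{equation}
Take $q$ and $\Gamma$ from Lemma~\ref{l2}. To absorb the terms of (\ref{jung}) that contain $q$, we move the center of the Lyapunov function to
\[
z=-\frac{\tau A}{\omega}\,q,\qquad A=\frac{\lambda-\theta}{1-\theta}\in(0,1).
\]
Since $\mu p=A(w-y)+(1-A)(\theta w-y)$, Young's inequality gives
\begin{equation}\label{young}
2\mu\tau\,p\tran q\le-2\omega(w-y)\tran z+\chi\|\theta w-y\|^2+\frac{\tau^2(1-A)^2}{\chi}\|q\|^2 .
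\end{equation}
The last term is at most $\mu\tau\|q\|^2$. Indeed, $\mu\chi-\tau(1-A)^2$ is a positive multiple of
\[
(1-\lambda\omega)(1-\theta)^2-(1-\theta\omega)(1-\lambda)^2=(\lambda-\theta)\big(1-\lambda-\omega\mu^2\beta^2\big),
\]
which is nonnegative by (\ref{om}). Combining (\ref{jung}), (\ref{id}) and (\ref{young}), we arrive at
\[
2\mu\big(J(w)-\Gamma\big)\le\omega\big(\|w-z\|^2-\|y-z\|^2-\mu^2\beta^2\|w\|^2\big).
\]
By (\ref{step}), it follows that
\begin{equation}\label{drift}
\Ex J(\w_j)\le F_\theta+\frac{\omega}{2\mu}\Big(\Ex\|\w_j-z\|^2-\Ex\|\w_{j+1}-z\|^2\Big).
\end{equation}
Summation gives $\mathcal R_{k,N}\le F_\theta+\omega(\Ex\|\w_k\|^2+\|z\|^2)/(\mu N)$. Since $\tau A\le\mu/(1-\theta)\le1/\eta$, we have
\[
\omega\|z\|^2\le2\Gamma\tau A^2/\omega\le4F_\theta/\eta .
\]
Taking the infimum over $\theta$ proves (\ref{win2}).

\emph{Attainment.} Assume (\ref{N}). If $\sigma=0$, then $G=F=0$ and a noiseless quadratic started at its minimizer suffices. So let $\sigma>0$. For $\theta\in[0,\lambda]$, define the continuous functions
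\[
r=\frac{\mu\sigma}{\sqrt{\nu-\theta^2}},\qquad P=\frac{(\lambda-\theta)r}{\mu},\qquad t=(1-\theta\omega_\theta)\,r\in(0,r].
\]
The difference $P-\ell t$ equals $(1-\mu c)\sigma/\sqrt\nu\ge G$ at $\theta=0$ and is nonpositive at $\theta=\lambda$. From now on, let $\theta$ be the smallest solution of
\begin{equation}\label{root}
P-\ell t=G .
\end{equation}
Let $v_0,\ldots,v_M$ be unit vectors forming a regular simplex. They satisfy $\sum_kv_k=0$ and, for $k\ne l$, $v_k\tran v_l=-1/M$ and $G\|v_k-v_l\|=d$. We combine two standard worst-case functions, a maximum of linear forms \cite{Nesterov} and a Huber function \cite{DT,GS}:
\begin{equation}\label{ext}
J(w)=\frac\eta2\|w\|^2+G\max_kv_k\tran w+\ell\,\psi(w),\qquad
\psi(w)=\begin{cases}\frac12\|w\|^2,&\|w\|\le t,\\ t\|w\|-\frac12t^2,&\|w\|>t.\end{cases}
\end{equation}
The function $\psi$ is convex with a $1$-Lipschitz gradient, and the sub-gradients of the middle term lie in a simplex of diameter $d$. Thus Assumptions \ref{a2} and \ref{a3} hold, with $w^\star=0$ and $J(0)=0$.

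At $x_k=rv_k$ the gradient is $(\eta r+P)v_k$, so that $x_k-\mu g(x_k)=\theta x_k$. Consider the Markov chain that starts at $x_0$ and, at each step, stays in place with probability $\theta$ and otherwise moves to a point drawn uniformly from $x_0,\ldots,x_M$. From $x_k$, the next state has mean $\theta x_k$ and variance
\[
(1-\theta^2)r^2=\mu^2(\beta^2r^2+\sigma^2).
\]
The chain is therefore a run of (\ref{alg}) whose noise satisfies Assumption~\ref{a1}. At each of its states,
\[
J(x_k)=\frac\eta2r^2+Pr-\frac{Pt}2+\frac{Gt}2
=\frac{r^2}{2\mu}\big[1-\theta+\theta\omega_\theta(\lambda-\theta)\big]+\frac{Gt}2
=\frac{\mu\omega_\theta\sigma^2}{2}+\frac{Gt}2,
\]
because the bracket equals $\omega_\theta(\nu-\theta^2)$.

On $[0,\lambda)$ we have $t=\tau_\theta P$ and $P-\ell t=P(1-\ell\tau_\theta)$. If $G>0$, then (\ref{root}) shows that $\theta\in\Theta$ and $J(x_k)=F_\theta$. If $G=0$, then $\theta>0$ and $[0,\theta)\subset\Theta$, and $J(x_k)=\lim_{\theta'\uparrow\theta}F_{\theta'}$. In both cases $J(x_k)\ge F$, and the upper bound forces equality.
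\end{IEEEproof}

The two theorems combine into a statement of the same form as (\ref{ys2}). We leave aside the single degenerate case $\alpha_\star=0$, in which $\beta=0$ and $\mu\eta=\mu c=1$.

\begin{corollary}[\sc Best iterate]\label{c1}
Let Assumptions \ref{a1}--\ref{a3} hold, with $\mu<\mu_{\max}$ and $\alpha_\star>0$. Put $\Phi=\min\{F,B\}$ if (\ref{C}) holds, and $\Phi=B$ otherwise. For every $\delta>0$ there is a constant $\xi$, depending only on $\delta,\mu,\eta,c,d,\beta,\sigma,M$, such that
\[
\Ex J(\w_i^{\rm best})-J(w^\star)\le\xi\,\alpha_\star^i\,\Ex\|\wt_0\|^2+\Phi+\delta\qquad\text{for all }i\ge0 .
\]
\end{corollary}
\begin{IEEEproof}
Substituting (\ref{msd}) into (\ref{win1}) or (\ref{win2}) gives $\mathcal R_{k,N}\le\Phi+\frac KN(1+\alpha_\star^k\Ex\|\wt_0\|^2)$, where $K$ depends only on the parameters. Fix an integer $N>K/\delta$. For $i\ge N-1$, take $k=i-N+1$. For smaller $i$, use $\alpha_\star^i\ge\alpha_\star^N$ and the estimate
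$\Ex J(\w_0)-J(w^\star)\le\delta+\big(\frac c2+\frac{d^2}{4\delta}\big)\Ex\|\wt_0\|^2$, which follows from (\ref{desc}).
\end{IEEEproof}

\noindent{\bf Remark \#1}: The rate and the level compare favorably with (\ref{ys2}) throughout the range (\ref{ys1}). In that range $\alpha_\star<\alpha-\mu\eta$. Moreover, $\theta=\mu\beta^2/\eta$ gives $\omega_\theta=1$ and
\[
\mu\Big(\frac1{\tau_\theta}-\ell\Big)=1-\frac{\mu\eta}{1-\theta}-\mu\ell>1-\frac{\eta^2+\eta\ell}{2c^2}\ge\frac12 .
\]
Hence $F\le\frac\mu2(\sigma^2+2G^2)\le\frac\mu2(\sigma^2+d^2)$.

\smallskip
\noindent{\bf Remark \#2}: For smooth risks ($d=0$), condition (\ref{N}) is automatic. Let $\sigma>0$ and write the root of (\ref{root}) as $\theta=1-\mu x$. Then $x-\eta=\ell(1-\theta\omega_\theta)\in[0,\ell]$ and $\omega_\theta=x/(x+\eta)+O(\mu)$. Consequently $x\to\sqrt{c\eta}$ as $\mu\to0$, and
\[
\frac{\cE(\mu)}{\mu}\ \longrightarrow\ \frac{\sigma^2}{2}\cdot\frac{\sqrt c}{\sqrt c+\sqrt\eta}.
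\]
This is compatible with the value $\sigma^2/4$ for a fixed twice-differentiable risk, since (\ref{ext}) varies with $\mu$.

\subsection{Small Step-Sizes and Arbitrary Noise Levels}
Without (\ref{N}), the level $F$ is still exact to first order.

\begin{theorem}[\sc First-order level]\label{t3}
Fix $\eta,c,\beta,\sigma,M$ and $d>0$. As $\mu\to0$,
\begin{equation}\label{first}
\cE(\mu)=\frac\mu2\left(\sigma^2+\frac{M}{2(M+1)}\,d^2\right)+O(\mu^2).
\end{equation}
If $M\ge2$, then for each small $\mu$ there is also an admissible problem on which, almost surely, every point in the linear span of the iterates has excess risk at least $\frac\mu2(\sigma^2+G_{M-1}^2)-O(\mu^2)$.
\end{theorem}
\begin{IEEEproof}
The upper bound in (\ref{first}) follows from (\ref{F0}). The lower bounds are constructed in the Appendix.
\end{IEEEproof}

\subsection{Exponential Smoothing}
The smoothed iterate proposed in \cite{YS} is $\bar\w_L=S_L^{-1}\sum_{j=0}^L\kappa^{L-j}\w_j$, where $S_L=\sum_{j=0}^L\kappa^j$. It achieves the leading term of (\ref{first}) with an explicit transient.

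\begin{corollary}[\sc Smoothed iterate]\label{c2}
Let Assumptions \ref{a1}--\ref{a3} and (\ref{C}) hold, and let $1-\mu\eta+\mu^2(\eta^2+\beta^2)\le\kappa<1$. Then, for all $L\ge0$,
\[
\Ex J(\bar\w_L)-J(w^\star)\le\frac\mu2\left(\frac{\sigma^2}{1-\mu\eta}+\frac{G^2}{1-\mu c}\right)+\frac{\kappa^{L+1}}{\mu\lambda S_L}\left(\Ex\|\wt_0\|^2+\frac{\mu^2G^2}{1-\mu c}\right).
\]
\end{corollary}
\begin{IEEEproof}
Apply Lemma~\ref{l2} with $\tau=\mu/\lambda$, so that $\Gamma=\frac{\mu G^2}{2(1-\mu c)}$. Put $z=-\mu q$, which satisfies $\|z\|^2\le2\mu\Gamma$. Expanding the squares shows that (\ref{jung}) is the same as
\[
2\mu\lambda\big(J(w)-\Gamma\big)\le\lambda\|w-z\|^2-\|y-z\|^2-\lambda\|z\|^2 .
\]
Let $b=\mu^2\beta^2<\lambda(1-\lambda)$. Young's inequality gives $b\|w\|^2\le\frac{b\lambda}{\lambda-b}\|w-z\|^2+\lambda\|z\|^2$, and
\[
\lambda+\frac{b\lambda}{\lambda-b}=\lambda+b+\frac{b^2}{\lambda-b}\le\lambda+b+(1-\lambda)^2\le\kappa .
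\]
With $V_j=\Ex\|\w_j-z\|^2$, relation (\ref{step}) now yields
\[
2\mu\lambda\big(\Ex J(\w_j)-\Gamma\big)\le\kappa V_j-V_{j+1}+\mu^2\sigma^2 .
\]
Multiply by $\kappa^{L-j}$ and sum over $0\le j\le L$. The claim follows from the convexity of $J$ and $V_0\le2\Ex\|\w_0\|^2+4\mu\Gamma$.
\end{IEEEproof}

\subsection{Interpretation of Results}
\begin{enumerate}
\item[(1)] Kinks cost nothing in stability or in rate, since (\ref{star}) is already forced by quadratic risks. For $\beta=0$, the range is $4c/\eta$ times wider than (\ref{ys1}). For small $\mu$, the exponent of the rate is twice that of (\ref{ys2}).
\item[(2)] Kinks affect the level in two ways. Any $d>0$ makes the noise coefficient $1/2$ in (\ref{ys2}) unimprovable. They also add the term $\mu G^2/2$, which is between four and eight times smaller than the term $\mu d^2$ in (\ref{ys2}).
\item[(3)] Some cases remain open. When (\ref{C}) or (\ref{N}) fails, we have the upper bounds, the expansion (\ref{first}) and Theorem~\ref{t1}(c), but no exact formula at fixed $\mu$. Also, the lower bounds use state-dependent noise, as Assumption~\ref{a1} permits. Narrower noise models may have smaller levels.
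\end{enumerate}

\section{Applications}
The constant $G$ enters the upper bounds only through (\ref{gap}). Suppose that $J=J_1+J_2$, where $\nabla J_1$ is $c$-Lipschitz and $J_2$ is convex with all sub-gradients in a ball of radius $G'$. Then $J_2$ is $G'$-Lipschitz up to a linear term, and linear terms average to zero in (\ref{gap}). Hence the left side of (\ref{gap}) is at most $\frac\ell2s^2+G's$, and (\ref{F0}), (\ref{win2}) and Corollary~\ref{c2} hold with $G'$ in place of $G$. Below, $R_h=\Ex\h\h\tran$.

\smallskip
\noindent{\bf Example 1 (SVM problem).} Let $J(w)=\frac\rho2\|w\|^2+\Ex\max\{0,1-\boldsymbol\gamma\h\tran w\}$ with labels $\boldsymbol\gamma=\pm1$. By \cite{YS}, we may take $\eta=c=\rho$, $\beta=0$ and $\sigma^2=\Tr(R_h)$. Since $\max\{0,x\}=(x+|x|)/2$, the hinge term is an affine function plus $\frac12\Ex|1-\boldsymbol\gamma\h\tran w|$, so $G'=\frac12\|R_h\|^{1/2}$ is valid. The recursion is stable for $\mu\rho<2$, and for $\mu\rho<1$ its level is at most
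\[
\frac\mu2\left(\Tr(R_h)+\frac{\|R_h\|}{4(1-\mu\rho)}\right).
\]
The value obtained from (\ref{ys2}) in \cite{YS} is $\frac{9\mu}2\Tr(R_h)$, for $\mu\rho<1/2$. That work also derives an SVM-specific bound involving $\|w^\star\|$, which may be smaller or larger than ours. \hfill$\Box$

\smallskip
\noindent{\bf Example 2 (LASSO problem).} Let $J(w)=\frac12\Ex(\boldsymbol\gamma-\h\tran w)^2+\rho\|w\|_1$ with $R_h$ positive definite, under the data model of \cite{YS}. Here $c=\|R_h\|$ and $G'=\rho\sqrt M$. The non-smooth part of the level is $\mu\rho^2M/(2-2\mu c)$ in (\ref{F0}), compared with $4\mu\rho^2M$ in (\ref{ys2}). \hfill$\Box$

\appendices
\section{Lower Bounds in Theorem~\ref{t3}}
Let $\mu\eta<1$ and $J(w)=\frac\eta2\|w\|^2+G\max_kv_k\tran w$, which is admissible for every $c\ge\eta$. We construct a run of (\ref{alg}) on points $x_0,\ldots,x_M$ with three properties: the points have a common norm $r=O(\mu)$, the index $k$ attains the maximum at $x_k$, and the noise has conditional variance exactly $\sigma^2$. Such noise is admissible for every $\beta$.

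If $\lambda\sigma\ge G$, use the chain from the proof of Theorem~\ref{t2} with $c=\eta$ and $\beta=0$. There $(\lambda-\theta)r=\mu G$ and $\mu^2\sigma^2=(1-\theta^2)r^2\ge\mu Gr$, so that $r\le\mu\sigma^2/G$.

If $\lambda\sigma<G$, let $\theta\in[0,1]$ and $\zeta=\theta/\lambda$. With the indices of $v$ and $x$ taken modulo $M+1$, and with $\zeta^0=1$, define
\[
b_j=\frac{\sum_{n=0}^{j-1}\zeta^n}{\sum_{n=0}^{M}\zeta^n}\quad(0\le j\le M+1),\qquad
x_k=-\frac{\mu G}{\lambda}\sum_{j=1}^Mb_jv_{k+j}.
\]
These points sum to zero and have a common norm $r\le M\mu G/\lambda$. Since $b_0=0<b_j$ for $j\ge1$, the index $k$ is the unique maximizer of $v_l\tran x_k$ over $l$. Using $b_{M+1}=1$ and $b_j-\zeta b_{j-1}=b_1$, we get
\[
x_k-\mu g(x_k)-\theta x_{k+1}=-\mu G\sum_{j=1}^{M+1}(b_j-\zeta b_{j-1})v_{k+j}=0 .
\]
Let the chain move from $x_k$ to $x_{k+1}$ with probability $\theta$, and otherwise to a point drawn uniformly from $x_0,\ldots,x_M$. The next state has mean $\theta x_{k+1}$ and variance $(1-\theta^2)r^2$. This variance is continuous in $\theta$, equals $\mu^2G^2/\lambda^2>\mu^2\sigma^2$ at $\theta=0$, and vanishes at $\theta=1$. Choose $\theta$ so that it equals $\mu^2\sigma^2$.

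In both cases $\|\lambda x_k-\mu Gv_k\|^2=r^2-\mu^2\sigma^2$. Solving for $H=Gv_k\tran x_k$ gives
\[
H=\frac{\mu(\sigma^2+G^2)-\eta(1+\lambda)r^2}{2\lambda}=\frac\mu2(\sigma^2+G^2)+O(\mu^2).
\]
Since $J(\w_i)-J(w^\star)\ge H$ for all $i$, this proves (\ref{first}).

For the last claim, carry out the construction in $\real^{M-1}$ with $G_{M-1}$, and let $H$ be the resulting value. On $\real^{M-1}\times\real$, define
\[
\widehat J(w,u)=\frac\eta2\big(\|w\|^2+u^2\big)+\max\Big\{G_{M-1}\max_kv_k\tran w,\ H+\frac{d}{\sqrt2}\,u\Big\}.
\]
The slopes of the affine pieces are within distance $d$ of each other, because $G_{M-1}^2+d^2/2\le d^2$. Hence $\widehat J$ is admissible. At $(x_k,0)$, select the sub-gradient $(\eta x_k+G_{M-1}v_k,0)$. The same chain is then a run of (\ref{alg}) that stays in the subspace $u=0$. On this subspace $\widehat J\ge H$, whereas
\[
\min\widehat J\le\widehat J\big(0,-\sqrt2H/d\big)=\eta H^2/d^2=O(\mu^2).
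\]
Every point of the subspace therefore has excess risk at least $\frac\mu2(\sigma^2+G_{M-1}^2)-O(\mu^2)$. \hfill$\blacksquare$

\end{document}
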